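# How many latent variables does a dynamical system need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoders are used to replace a dynamical system by a model that evolves in a low-dimensional latent space. Embedding theorems provide such models with about twice as many variables as the dimension of the data, and for fractal attractors the latent equations need not be Lipschitz. We show that neither loss is necessary. Let $K$ be a compact set of box-counting dimension $d$. If $\ell>d$, every Lipschitz map of $K$ is reproduced exactly, for every initial condition and all time, by a Lipschitz map on a compact subset of $\mathbb R^\ell$ and a Lipschitz decoder. No such model exists if $\ell<d$. If $\ell>d+1$, every Lipschitz semiflow on $K$ is reproduced by a Lipschitz ordinary differential equation in $\mathbb R^\ell$, and this threshold is also sharp. This applies to the global attractor of the two-dimensional Navier–Stokes equations. For a smooth map of a compact $k$-manifold, $k$ latent variables suffice, whatever the topology. The price is that the encoder is continuous only after a set of arbitrarily small measure is removed. We show that discontinuities cannot be avoided.

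## 1 Introduction

Many data sets are time series produced by a dynamical system $\Phi^t$ on a low-dimensional set $K$ inside a large space. A common way to model them is to learn an **encoder** $F$ into $\mathbb R^\ell$, a **latent dynamics** $\Psi^t$ on $\mathbb R^\ell$, and a **decoder** $G$, aiming at

$$G(\Psi^t(F(x)))=\Phi^t(x)\qquad (x\in K,\ t\ge 0).\tag{1}$$

In practice $\ell$ is often taken close to the dimension of $K$ (Chen et al., 2022; Linot and Graham, 2022).

At $t=0$ this choice is justified by Kvalheim and Sontag (2024). They showed that a compact $k$-manifold can be autoencoded through $\mathbb R^k$ once a set of small measure is cut out, and they proposed extending this to dynamics. The difficulty is recurrence: however thin the cut is, typical orbits may eventually run into it. Their sequel (Kvalheim and Sontag, 2025) obtains (1) with $\ell=k$ on a large set until orbits reach the cut. It obtains all times when the manifold is covered by $\mathbb R^k$, with latent orbits that may be unbounded.

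The classical alternative is to embed all of $K$. In general this takes about twice its dimension (Takens, 1981; Mañé, 1981; Sauer et al., 1991). For fractal $K$ the inverse of the embedding need not be Lipschitz, so the latent differential equation is not guaranteed to have unique solutions. How many variables are really needed for a well-posed model that is valid for all time?

To state the answer, let $K$ be a nonempty compact subset of a real Hilbert space $H$, for instance $\mathbb R^n$. For a metric space $X$, let $N(X,r)$ be the least number of sets of diameter at most $r$ that cover $X$. The **upper box-counting dimension** is

$$\dim X=\limsup_{r\to0}\frac{\log N(X,r)}{\log(1/r)}.$$

In discrete time, $\Phi^t=T^t$ for a Lipschitz map $T\colon K\to K$. In continuous time, $\Phi$ is a **Lipschitz semiflow**, meaning a semiflow on $K$ such that $(t,x)\mapsto\Phi^t(x)$ is Lipschitz on $[0,1]\times K$.

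**Definition.** A **latent model of dimension $\ell$** consists of a compact set $\Lambda\subseteq\mathbb R^\ell$ and Lipschitz maps $g\colon\mathbb R^\ell\to\mathbb R^\ell$ and $G\colon\mathbb R^\ell\to H$ such that

$$G(\Lambda)=K,\qquad \Psi^t(\Lambda)\subseteq\Lambda,\qquad G\circ\Psi^t=\Phi^t\circ G\ \text{ on }\Lambda\qquad(t\ge0).$$

Here $\Psi^t=g^t$ in discrete time, and $\Psi$ is the flow of $\dot z=g(z)$ in continuous time. An **encoder** is a map $F\colon K\to\Lambda$ with $G\circ F=\mathrm{id}_K$.

Every encoder satisfies (1) for all $x$ and $t$. A Borel encoder always exists: take the lexicographically least point of $\Lambda\cap G^{-1}(x)$.

**Theorem 1.**

**(a)** If $\ell>\dim K$, every Lipschitz map $T\colon K\to K$ has a latent model of dimension $\ell$.

**(b)** If $\ell>\dim K+1$, every Lipschitz semiflow on $K$ has a latent model of dimension $\ell$.

**(c)** Suppose that $K$ lies in a smoothly embedded $k$-dimensional submanifold of $\mathbb R^n$, $k\ge1$, and that $T\colon K\to K$ extends smoothly to $\mathbb R^n$. Then $T$ has a latent model of dimension $k$, with an encoder satisfying $F\circ T=g\circ F$ on all of $K$. Given a finite Borel measure $\mu$ on $K$, these can be chosen so that $F$ is Lipschitz on compact sets whose complements have arbitrarily small $\mu$-measure.

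Part (c) includes every smooth map of every compact $k$-manifold, with or without boundary. In all three cases we get a "probably approximately correct" statement, to which the universal approximation property of neural networks applies.

**Corollary 1.** Let $H=\mathbb R^n$. Fix a latent model, a finite Borel measure $\mu$ on $K$, a finite training set in $K$, and $\delta>0$. There are a compact set $K_1\subseteq K$ containing the training set, with $\mu(K\setminus K_1)<\delta$, and a continuous $F\colon\mathbb R^n\to\mathbb R^\ell$ such that (1) holds for all $x\in K_1$ and all $t\ge0$.

Suppose that $F$ on $K_1$, and $g,G$ on the unit neighborhood of $\Lambda$, are replaced by continuous approximations with uniform error $\eta$. Then the error in (1) on $K_1$ is at most $\eta e^{C(t+1)}$ as long as this number is less than $1$. The constant $C$ depends only on the model.

**Remark 1.** Some stability requirement is needed for the question to be meaningful, since a merely continuous decoder can map a Cantor subset of the line onto any $K$. Lipschitz bounds are the usual requirement in approximation theory (Cohen et al., 2022). They force $\ell\ge\dim K$. So when $\dim K$ is not an integer, the least latent dimension of every Lipschitz map of $K$ is exactly $\lceil\dim K\rceil$, independently of the dynamics.

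**Remark 2.** The model is a single autonomous system, and its Lipschitz constants do not depend on a time horizon. All discontinuities are in the encoder, which is used only at the initial time.

We prove Theorem 1 and Corollary 1 in §2. Two illustrations, including the Navier–Stokes equations, are in §3. In §4 we show that the dimensions are sharp, and that in (c) one can require neither a continuous encoder nor a $C^1$ decoder. Earlier work and open questions are discussed in §5. The appendix states the published results used in the proofs.

## 2 Proof of Theorem 1

For (a) and (b), we first make the dynamics invertible at a negligible cost in dimension (Lemma 1). Next we describe each state by a sequence of increasingly detailed records (Lemmas 2 and 3). Each record adds a bounded amount of information, and it determines the preceding record one time step earlier and later. The records form a tree of the right overall size, but the tree may be too crowded in places to fit into $\mathbb R^\ell$. We correct this by changing its metric (Lemma 4). We then place it in Euclidean space and realize one time step by a collision-free motion (Lemma 5).

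In (c) there is no dimension to spare, and we use a different construction that opens gaps in the manifold (Lemma 6).

We write $\lesssim$ and $\asymp$ for inequalities up to constants that do not depend on the points, levels or scales under consideration. The first lemma passes to a space of orbits.

**Lemma 1.** Let $T\colon K\to K$ be Lipschitz and $\dim K<s$. There are a bounded metric space $X$ with $\dim X<s$, a bi-Lipschitz bijection $\hat T$ of $X$, a set $X_+\subseteq X$ with $\hat T(X_+)\subseteq X_+$, and a Lipschitz surjection $\pi\colon X_+\to K$ with $\pi\hat T=T\pi$.

*Proof.* Rescale so that $\operatorname{diam}K\le1$, and let $L\ge1$ be a Lipschitz constant of $T$. Add a point $*$ at distance $1$ from every point of $K$. Let $X$ consist of the sequences $\xi\in(K\cup\{*\})^{\mathbb Z}$ such that $\xi_{j+1}=T\xi_j$ whenever $\xi_j\in K$. For $M>1$, give $X$ the metric $\sup_jM^{-|j|}\operatorname{dist}(\xi_j,\xi'_j)$. The shift $\hat T$ is a bi-Lipschitz bijection. Put $X_+=\{\xi:\xi_0\in K\}$ and $\pi(\xi)=\xi_0$.

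A sequence is determined to accuracy $M^{-J}$ by the first $j\in[-J,J]$ with $\xi_j\in K$, if there is one, together with $\xi_j$ to accuracy $(ML^2)^{-J}$. Hence

$$N(X,M^{-J})\le1+(2J+1)\,N\big(K,(ML^2)^{-J}\big).$$

So $\dim X\le(1+2\log L/\log M)\dim K$, which is less than $s$ for large $M$. ∎

The next lemma uses the ball-growing argument for low-diameter graph decompositions (Awerbuch, 1985; Linial and Saks, 1993).

**Lemma 2.** Let $\dim X<d$ and $0<\varepsilon<1$, and put $Q=\lfloor4d/\varepsilon\rfloor+1$. For all sufficiently small $r$, there is a partition of $X$ into at most $r^{-2d}$ cells of diameter at most $r$, colored with $Q$ colors, such that points in distinct cells of the same color are more than $r^{1+\varepsilon}$ apart.

*Proof.* Put $\eta=r^{1+\varepsilon}$ and $\gamma=r^{\varepsilon/2}$. Partition $X$ into $N\le\eta^{-d}\le r^{-2d}$ pieces of diameter at most $\eta$. Call two pieces adjacent if they contain points at distance at most $\eta$.

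We use one color per round. At the start of a round, all uncolored pieces are available. Choose one, and let $V_j$ be the ball of radius $j$ around it in the graph of available pieces. Take the first $j$ with $|V_{j+1}|\le(1+\gamma)|V_j|$. Make the union of $V_j$ a cell of the current color, and make all of $V_{j+1}$ unavailable for this round. Repeat until nothing is available.

Distinct cells made in one round contain no adjacent pieces. Each round leaves uncolored at most a fraction $\gamma$ of the pieces it started with. Since $\gamma^QN<1$, everything is colored after $Q$ rounds. Finally, $(1+\gamma)^j\le N$ gives $j\le2\gamma^{-1}\log N$. So a cell has diameter at most $(4j+1)\eta\lesssim r^{1+\varepsilon/2}\log(1/r)$, which is less than $r$ for small $r$. ∎

A **filtration** of a set $Y$ is a sequence of finite partitions $\mathcal P_0=\{Y\},\mathcal P_1,\dots$, each refining the one before. The **children** of a cell of level $n$ are the cells of level $n+1$ inside it.

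Finite box dimension does not bound the number of small balls needed to cover a ball twice as large, so the obvious filtrations have unboundedly many children. We avoid this by revealing the name of each cell one letter at a time. A clock ensures that only boundedly many names supply new information at once. Arrays of symbols with such a clock are standard in the theory of zero-dimensional extensions (Downarowicz, 2011). Here we need quantitative control of them.

**Lemma 3.** Let $T$ be a bi-Lipschitz bijection of a bounded metric space $X$ with $\dim X<s$. Put $Y=X\times\mathbb Z$ and $S(x,t)=(Tx,t+1)$. There are $\beta>1$, $d'<s$ and a filtration of $Y$ such that:

1. $S$ and $S^{-1}$ map each cell of level $n+1$ into a cell of level $n$;
2. if $(x,t)$ and $(x',t')$ share a cell of level $n$, then $\operatorname{dist}(x,x')\lesssim\beta^{-n}$;
3. $|\mathcal P_n|\lesssim\beta^{d'n}$;
4. the number of children of a cell is bounded.

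*Proof.* **Step 1 (parameters).** Fix $d$ with $\dim X<d<s$. Choose an integer $A\ge20$ so large that $\varepsilon=1/A$ satisfies

$$d':=\frac{\varepsilon+(1+4\varepsilon)d}{1-2\varepsilon}<s.$$

Let $L\ge1$ be a Lipschitz constant of $T$ and $T^{-1}$, and let $Q$ be as in Lemma 2. Choose $b$ so large that

$$b^\varepsilon\ge\max\{L,\ 2(Q^{3A}+1)^3\},$$

and that both Lemma 2 and the bound $N(X,r)\le r^{-d}$ apply for $r\le1/b$. Put $\beta=b^{1-2\varepsilon}$. For $m\ge1$, let $\mathcal A_m$ be the colored partition from Lemma 2 with $r=b^{-m}$.

Fix an alphabet of $\lceil b^{8Ad}\rceil$ letters. For each power of two $p$ and each integer $i$ with $A<i\le4A$, name the cells of $\mathcal A_{ip}$ by distinct words of length $p$. This is possible since $|\mathcal A_{ip}|\le b^{8Adp}$.

**Step 2 (records).** For an integer $u\ne0$, let $p(u)$ be the largest power of two dividing $u$, and put $p(0)=\infty$. To $y=(x,t)$ we attach symbols $\chi_j$ and $a_{j,m}$, for $j\in\mathbb Z$ and $m\ge1$.

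Suppose that $p=p(t+j)$ is finite. For $A<i\le4A$, the letters $a_{j,m}$ with $(i-1)p<m\le ip$ spell the name of the cell of $\mathcal A_{ip}$ containing $T^jx$. The symbol $\chi_j$ is the list of the colors of these $3A$ cells. All symbols not defined by this rule are blank. In particular,

$$a_{j,m}\text{ is nonblank exactly when }\ A\,p(t+j)<m\le4A\,p(t+j).\tag{2}$$

For $n\ge1$, let $q_n$ be the least power of two greater than $n$. The **record of level $n$** consists of

- the residue of $t$ modulo $q_n$;
- the symbols $\chi_j$ with $|j|\le n$;
- the symbols $a_{j,m}$ with $|j|+m\le n$.

Let $\mathcal P_n$ partition $Y$ according to this record. Applying $S^{\pm1}$ changes $t$ by one and shifts $j$ by one, which proves property 1. Note that the residue of $t$ modulo $q_n$ either determines $p(t+j)$ or shows that $p(t+j)>n$.

**Step 3 (the record locates the point).** Let $n\ge2A$. Choose a power of two $p$ with $2Ap\le n<4Ap$, and $j$ with $|j|\le p$ and $p(t+j)=p$. Put $i=\lfloor n/p\rfloor-1$. Then $A<i\le4A$, $|j|+ip\le n$, and $ip\ge n-2p\ge(1-\varepsilon)n$. So the record of level $n$ names the cell of $\mathcal A_{ip}$ containing $T^jx$. Two points with the same record therefore satisfy

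$$\operatorname{dist}(x,x')\le L^nb^{-ip}\le b^{-(1-2\varepsilon)n}.\tag{3}$$

This proves property 2.

**Step 4 (colors and a nearby point determine a letter).** Let $|j|+m\le n$. Suppose that $(x,t)$ and $(x',t')$ have $t\equiv t'\pmod{q_n}$, have the same $\chi_j$, and satisfy

$$\operatorname{dist}(x,x')\le b^{-\varepsilon n-(1+3\varepsilon)m}.\tag{4}$$

We claim that they have the same $a_{j,m}$. By (2), either both symbols are blank, or $p(t+j)=p(t'+j)=p$ with $Ap<m\le4Ap$. In the second case put $i=\lceil m/p\rceil$, so that $ip\le(1+\varepsilon)m$. Then

$$\operatorname{dist}(T^jx,T^jx')\le b^{-(1+3\varepsilon)m}\le b^{-(1+\varepsilon)ip}.$$

The cells of $\mathcal A_{ip}$ containing these two points have the same color, so they coincide by Lemma 2. This proves the claim.

**Step 5 (counting records).** By Step 4, the record of level $n$ is determined by the residue of $t$, the color lists, and a set of diameter at most $b^{-(1+4\varepsilon)n}$ containing $x$. Hence

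$$|\mathcal P_n|\le q_n\,(Q^{3A}+1)^{2n+1}\,b^{(1+4\varepsilon)dn}\le b^{\varepsilon n+(1+4\varepsilon)dn}=\beta^{d'n}.$$

**Step 6 (counting children).** Fix a record of level $n-1\ge2A$. There are boundedly many choices for $t$ modulo $q_n$ and for $\chi_{\pm n}$, so fix these too. It remains to choose the $a_{j,m}$ with $|j|+m=n$.

If $m\le n/2$, then (3) at level $n-1$ implies (4), because $\varepsilon\le1/20$ and $n>40$. These symbols are already determined. If $m>n/2$, then $|j|<n/2$, and by (2) the symbol is blank unless $p(t+j)>n/(8A)$. This leaves at most $8A+1$ positions, which are determined by the residue of $t$. So the number of children is bounded. The finitely many earlier levels do not affect this conclusion. ∎

We now give more room to the crowded parts of the tree, in a way that varies slowly along orbits. This is in the spirit of the construction of doubling measures by Vol'berg and Konyagin (1987). Our ultrametrics may vanish on pairs of distinct points, and balls are closed. The balls of a given radius form a partition.

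**Lemma 4.** Let $T\colon K\to K$ be Lipschitz and $\dim K<s$. There are a set $Y$ with an ultrametric $\rho\le1$, a map $S\colon Y\to Y$, a surjection $\pi\colon Y\to K$ with $\pi S=T\pi$, and $M\ge1$ such that

$$M^{-1}\rho(y,y')\le\rho(Sy,Sy')\le M\rho(y,y'),\qquad\|\pi y-\pi y'\|\le M\rho(y,y'),$$

and each ball of radius $R$ is a union of at most $M(R/r)^s$ balls of radius $r$, for $0<r\le R$.

*Proof.* Apply Lemma 3 to the system of Lemma 1. Form a graph whose vertices are the cells, with cells of different levels regarded as different vertices. Join a cell $v$ of level $n$ to a cell $v'$ of level $n+1$ if $v$ contains $v'$, $Sv'$ or $S^{-1}v'$.

This graph has degree bounded by some $\Delta$. Indeed, let $B$ bound the number of children. A cell $v$ of level $n$ has at most three neighbors of level $n-1$. It contains at most $B^2$ cells of level $n+2$, so by property 1 each of $S^{\pm1}v$ meets at most $B^2$ cells of level $n+1$.

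Choose $d''\in(d',s)$, put $\kappa=\beta^{s-d''}>1$, and choose $\theta>0$ with $\kappa^{-1}+\theta\Delta<1$. The function $w_0$ equal to $\beta^{-d''n}$ on level $n$ is summable, by property 3. The positive operator

$$(\mathcal Lf)(v)=\kappa^{-1}\sum_{v'\text{ child of }v}f(v')+\theta\sum_{v'\text{ neighbor of }v}f(v')$$

has norm less than $1$ on summable functions. Thus $w_1=\sum_{i\ge0}\mathcal L^iw_0$ is summable and satisfies $w_1=w_0+\mathcal Lw_1$. Put $w(v)=\kappa^{-n}w_1(v)$ for $v$ of level $n$. Then $w\to0$ uniformly as $n\to\infty$, and

$$w(v)\ge\beta^{-sn},\qquad\sum_{v'\text{ child of }v}w(v')\le w(v),\qquad w(v')\le\frac\kappa\theta\,w(v)\ \text{ for neighbors }v,v'.\tag{5}$$

Define $\rho(y,y')=\inf\{w(v)^{1/s}:y,y'\in v\}$. This is a bounded ultrametric, since $w$ does not increase down the tree.

The first inequality in (5) and property 2 show that the projection $Y\to X$ is Lipschitz. If $y,y'$ share a cell $v$ of positive level, then $Sy,Sy'$ share a neighbor of $v$, and so do $S^{-1}y,S^{-1}y'$. If they share only the root, $\rho(y,y')$ is already maximal. So $S$ is bi-Lipschitz by the third inequality.

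The ball of radius $R$ around $y$ is the first cell $v\ni y$ with $w(v)\le R^s$. Suppose it is not a single ball of radius $r$. Then its balls of radius $r$ are disjoint descendants of $v$ whose parents have weight greater than $r^s$. Each has weight at least $\theta r^s/\kappa$, and their weights sum to at most $R^s$. So there are at most $(\kappa/\theta)(R/r)^s$ of them.

Finally, rescale $\rho$, restrict to $X_+\times\mathbb Z$, and compose the projection with the map $\pi$ of Lemma 1. ∎

The first assertion of the next lemma is known (Luukkainen and Movahedi-Lankarani, 1994). We need a particular embedding for the second assertion. The idea of realizing a symbolic map by moving blocks of a Cantor set appears in Moore (1991). Here blocks of all sizes move at once.

**Lemma 5.** In the setting of Lemma 4, let $e>s$ be an integer. There is $\iota\colon Y\to\mathbb R^e$ with $|\iota(y)-\iota(y')|\asymp\rho(y,y')$.

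If $e\ge2$, there are also maps $\iota_\tau\colon Y\to\mathbb R^e$, $\tau\in[0,1]$, equal to $\iota$ near $\tau=0$ and to $\iota\circ S$ near $\tau=1$, such that the curves $\tau\mapsto\iota_\tau(y)$ are uniformly bounded in $C^2$ and, uniformly in $\tau$,

$$|\iota_\tau(y)-\iota_\tau(y')|\asymp\rho(y,y'),\qquad|\partial_\tau\iota_\tau(y)-\partial_\tau\iota_\tau(y')|\lesssim\rho(y,y').\tag{6}$$

*Proof.* We use the maximum norm on $\mathbb R^e$.

**Step 1 (standard maps).** For a large integer $J$, put $\lambda=1/(16J)$ and $Z=\{0,1/J,\dots,1\}^e$. Since $e>s$, we can arrange that $\lambda M\le1$ and $|Z|\ge M(M/\lambda)^s$.

Given a filtration with at most $|Z|$ children per cell, assign distinct points of $Z$ to the children of each cell. Let $z_n(y)$ be the point assigned to the level $n$ cell of $y$. We call

$$y\mapsto\sum_{n\ge1}\lambda^{n-1}z_n(y)$$

a **standard map** of the filtration. If $y,y'$ are first separated at level $n$, the distance between their images lies between $14\lambda^n$ and $2\lambda^{n-1}$.

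Put $\rho'(y,y')=\rho(Sy,Sy')$. Let $\mathcal R_n$ consist of the balls of radius $\lambda^n$, taken for $\rho$ when $n$ is even and for $\rho'$ when $n$ is odd. This is a filtration because $\lambda M\le1$. By Lemma 4, each cell has at most $M(M/\lambda)^s$ children. Let $\iota$ be a standard map of $\mathcal R$. It satisfies the first assertion.

**Step 2 (a reduction).** Let $\mathcal R'_n$ consist of the $\rho'$-balls of radius $\lambda^n$ for every $n$. The map $\iota\circ S$ is a standard map of the pulled-back filtration $S^{-1}\mathcal R$. Now $\mathcal R$ and $\mathcal R'$ share all odd levels, while $\mathcal R'$ and $S^{-1}\mathcal R$ share all even levels. All three have at most $|Z|$ children per cell.

It therefore suffices to join two standard maps whose filtrations both agree with $\mathcal R'$ at levels $0=n_0<n_1<\cdots$, where $n_{a+1}-n_a\in\{1,2\}$. Grouping terms, write each of the two maps as

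$$\sum_{a\ge0}\lambda^{n_a}\zeta_a(y),\tag{7}$$

where $\zeta_a$ is $z_{n_a+1}$ or $z_{n_a+1}+\lambda z_{n_a+2}$. Put $h_a=16\lambda^{n_{a+1}-n_a}$. Within a cell of level $n_a$, the function $\zeta_a$ assigns distinct points of $h_a\mathbb Z^e\cap[0,2)^e$ to the subcells of level $n_{a+1}$.

**Step 3 (moving finitely many points).** Write $h=h_a$. Any two such assignments can be joined by a motion inside $[-1,5]^e$ that keeps the points at least $h$ apart.

To see this, first dilate continuously by a factor of $2$. The sites $2h\mathbb Z^e\cap[0,4]^e$ are the centers of cubes of side $2h$ that tile a larger cube. At least one site is vacant, and the union of the boundaries of the cubes is connected since $e\ge2$. So any one point can travel to any vacant site without entering the interior of another cube. Bring the points to their dilated destinations one at a time, first moving any occupant of the destination to a vacant site. Then undo the dilation.

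We can parametrize this motion smoothly by $[0,1]$, stationary near the endpoints. Up to relabeling, there are only finitely many pairs of assignments. So all the motions can be chosen with a common $C^2$ bound.

**Step 4 (moving all levels).** Perform these motions simultaneously for every $a$ and every cell of level $n_a$, and sum them as in (7). Suppose $y,y'$ share a cell of level $n_a$ but not one of level $n_{a+1}$. The terms before the $a$th agree. The $a$th terms differ by at least $16\lambda^{n_{a+1}}$, and all later terms together differ by at most $8\lambda^{n_{a+1}}$. The differences of positions and of velocities are $\lesssim\lambda^{n_a}$. Since $\rho(y,y')\asymp\lambda^{n_a}$, this gives (6). If $y,y'$ are never separated, their curves coincide. ∎

We turn to manifolds. We cut $K$ into pieces that fit into charts, and then open a small gap along every preimage of every cut. On the circle this is the construction of Denjoy (1932). In higher dimensions the cuts may cross or be tangent, and we must prevent the pieces from overlapping. We use the principle that the identity plus a monotone map has a Lipschitz inverse (Minty, 1962).

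**Lemma 6.** In the setting of Theorem 1(c), there is a bounded metric $D(x,y)\ge|x-y|$ on $K$ such that $T$ is Lipschitz for $D$ and $(K,D)$ embeds bi-Lipschitzly into $\mathbb R^k$. It can be chosen comparable to $|x-y|$ on compact sets whose complements have arbitrarily small $\mu$-measure.

*Proof.* **Step 1 (the cuts).** Extend $T$ to a smooth compactly supported map of $\mathbb R^n$. Let $B$ be the closed unit ball of $\mathbb R^k$. Cover $K$ by open balls with centers $p_a$ and radii $r_a$, $1\le a\le A$, such that the points of $K$ within $2r_a$ of $p_a$ lie in the image of a smooth embedding $\psi_a\colon B\to\mathbb R^n$. For numbers $c_a\in(r_a^2,4r_a^2)$ to be chosen, put

$$f_{Aj+a}(x)=c_a-|T^jx-p_a|^2\qquad(j\ge0,\ 1\le a\le A).$$

Thus $f_i\circ T=f_{i+A}$. By the chain rule, there is $C\ge1$ such that $f_i$ is $C^i$-Lipschitz on $K$ and $\|f_i\circ\psi_a\|_{C^{k+1}}\le C^i$ for all $i$ and $a$.

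We claim that for almost every $(c_1,\dots,c_A)$, after increasing $C$,

$$|\nabla(f_i\circ\psi_a)|\ge C^{-i}\quad\text{on }\{f_i\circ\psi_a=0\},\quad\text{for all }i,a.\tag{8}$$

Apply the quantitative Sard theorem of the appendix to $C^{-i}f_i\circ\psi_a$ with $\gamma=(2C)^{-ki}$. The values of the constant in $f_i$ for which the gradient has norm at most $C^i\gamma$ somewhere on the zero set form a set of measure $\lesssim2^{-i}$. By Borel–Cantelli, almost every choice has this defect for only finitely many $i$. For those $i$, Sard's theorem and compactness give a positive lower bound. This proves (8).

By Fubini's theorem, almost every choice also satisfies $\sum_i\mu\{|f_i|<4^{-i}\}<\infty$ and $\mu\{f_i=0\}=0$ for all $i$. Fix a choice with all these properties.

**Step 2 (the metric).** Let $\omega_i$ be the indicator function of $\{f_i>0\}$, and let $i(x,y)\le\infty$ be the first index at which $\omega_i(x)\ne\omega_i(y)$. Put $\theta=1/(4C^2)$ and

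$$D(x,y)=|x-y|+\theta^{i(x,y)}.$$

Since $i(Tx,Ty)\ge i(x,y)-A$, the map $T$ is Lipschitz for $D$.

By Borel–Cantelli, the compact sets $\{x\in K:|f_i(x)|\ge\eta4^{-i}\text{ for all }i\}$ exhaust $K$ up to a $\mu$-null set as $\eta\downarrow0$. For $x,y$ in such a set and $i=i(x,y)<\infty$, we have $C^i|x-y|\ge\eta4^{-i}$. Hence $D(x,y)\le(1+1/\eta)|x-y|$ there.

**Step 3 (opening the gaps).** Fix a chart $\psi=\psi_a$ and put $h_i=f_i\circ\psi$. The vector field

$$\nu_i=\frac{\nabla h_i}{\max\{|\nabla h_i|,C^{-i}\}}$$

is $C^{2i}$-Lipschitz on $B$ and has norm at most $1$. By (8), it has norm $1$ on $\{h_i=0\}$. Put $v_i=(\omega_i\circ\psi)\,\nu_i$ and

$$E_a(u)=u+\sum_{i\ge1}\theta^iv_i(u)\qquad(u\in B).$$

Let $u,u'\in B$. If $\omega_i\circ\psi$ agrees at $u$ and $u'$, put $n_i=0$. If $h_i(u)>0\ge h_i(u')$, let $z$ be the last zero of $h_i$ on the segment from $u'$ to $u$, and put $n_i=\nu_i(z)$. This is a unit vector with $n_i\cdot(u-u')\ge0$. In the remaining case, exchange $u$ and $u'$ and change the sign. In every case,

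$$n_i\cdot(u-u')\ge0,\qquad|v_i(u)-v_i(u')-n_i|\le C^{2i}|u-u'|.$$

Therefore, with $V=\sum_i\theta^in_i$,

$$E_a(u)-E_a(u')=(u-u')+V+R,\qquad|R|\le\tfrac12|u-u'|.$$

The first nonzero term of $V$ dominates the rest, so $|V|\asymp\theta^{i(\psi u,\psi u')}$. Also, $V\cdot(u-u')\ge0$ gives $|u-u'+V|\ge\max\{|u-u'|,|V|\}$. It follows that

$$|E_a(u)-E_a(u')|\asymp|u-u'|+|V|\asymp D(\psi u,\psi u').$$

**Step 4 (assembling the charts).** Let $K_a$ be the set of $x\in K$ for which $a$ is the first index with $\omega_a(x)=1$. The sets $K_1,\dots,K_A$ partition $K$, and $K_a\subseteq\psi_a(B)$. Their mutual $D$-distances are at least $\theta^A$. Embed $K_a$ by $E_a\circ\psi_a^{-1}$, and translate the bounded images so that they are at positive distances from each other. This is the required embedding. ∎

We can now construct the latent models, of dimension $\ell>\dim K$ for maps, $\ell>\dim K+1$ for semiflows, and $k$ for smooth maps of $k$-manifolds.

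*Proof of Theorem 1.* **(a)** Choose $s$ with $\dim K<s<\ell$, and apply Lemmas 4 and 5 with $e=\ell$. The formulas $g(\iota y)=\iota(Sy)$ and $G(\iota y)=\pi y$ give well-defined Lipschitz maps on the bounded set $\iota(Y)$. Extend them by Kirszbraun's theorem, and let $\Lambda$ be the closure of $\iota(Y)$. The required relations hold on $\iota(Y)$, and hence on $\Lambda$ by continuity.

**(b)** If $\dim K<1$, every orbit is constant. We then take $\Lambda$ and $G$ from (a) for the identity map, and $g=0$. Otherwise $e=\ell-1\ge2$. Apply Lemmas 4 and 5 to $T=\Phi^1$, with $\dim K<s<e$. For $\tau\in[0,1]$ and $y\in Y$, define

$$g(\tau,\iota_\tau y)=(1,\partial_\tau\iota_\tau y),\qquad G(\tau,\iota_\tau y)=\Phi^\tau(\pi y).$$

Lemma 5 gives

$$\rho(y,y')\lesssim|\iota_\tau y-\iota_\tau y'|\lesssim|\tau-\tau'|+|\iota_\tau y-\iota_{\tau'}y'|.$$

Together with (6), the $C^2$ bound, and the Lipschitz property of $\Phi$ and $\pi$, this shows that $g$ and $G$ are well defined and Lipschitz on their domain in $[0,1]\times\mathbb R^e$.

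Let $\Lambda_0$ be the image of this domain in $(\mathbb R/\mathbb Z)\times\mathbb R^e$. The point $(1,\iota_1y)$ is identified with $(0,\iota_0Sy)$, and $g$ and $G$ take the same values at the two points. They remain Lipschitz on $\Lambda_0$. Indeed, to compare points across the seam, first slide the one with larger $\tau$ along its curve to $\tau=1$. This changes the point and the values of $g$ and $G$ by $\lesssim1-\tau$.

The set $\Lambda_0$ lies in $(\mathbb R/\mathbb Z)\times[-R,R]^e$ for some $R>0$. Embed this product smoothly into $\mathbb R^\ell$ by

$$(\tau,z)\mapsto\big((z_1+2R)\cos2\pi\tau,\ (z_1+2R)\sin2\pi\tau,\ z_2,\dots,z_e\big).$$

Transport $G$ and the vector field $g$, and extend both by Kirszbraun's theorem. Following the curves of $y,Sy,S^2y,\dots$ in succession gives a solution of $\dot z=g(z)$ in $\Lambda_0$, which decodes to $t\mapsto\Phi^t(\pi y)$. By uniqueness of solutions, $\Lambda_0$ is forward invariant and $G\Psi^t=\Phi^tG$ on it. Let $\Lambda$ be its closure.

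**(c)** Let $F$ be the embedding of Lemma 6. The maps $g=FTF^{-1}$ and $G=F^{-1}$ are Lipschitz on $F(K)$. Extend them, and let $\Lambda$ be the closure of $F(K)$. The assertion about $\mu$ follows from the last sentence of Lemma 6. ∎

*Proof of Corollary 1.* We may assume $\delta<1$. Add a unit mass to $\mu$ at each training point. By Lusin's theorem, a Borel encoder is continuous on a compact set $K_1$ whose complement has measure less than $\delta$. This set contains the training points. Extend the encoder from $K_1$ by Tietze's theorem.

For the approximate model, the latent error $r(t)$ satisfies $r(0)\le\eta$. While $r\le1$, it satisfies $r(t+1)\le\operatorname{Lip}(g)\,r(t)+\eta$ in discrete time, and $\dot r\le\operatorname{Lip}(g)\,r+\eta$ almost everywhere in continuous time. The decoded error is at most $\operatorname{Lip}(G)\,r+\eta$. Induction or Grönwall's inequality gives the bound. ∎

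**Remark 3.** If $\Phi^t(K)=K$ for all $t$, we may replace $\Lambda$ by $\bigcap_{t\ge0}\Psi^t(\Lambda)$. By compactness this set still maps onto $K$, and every $\Psi^t$ maps it onto itself.

## 3 Illustrations

The simplest picture of Theorem 1(c) is an irrational rotation $x\mapsto x+\alpha$ of $\mathbb R/\mathbb Z$. Cutting the circle at $0$ turns it into an interval, on which the rotation jumps at $-\alpha$. We insert a gap of length $1/2$ there, so that a Lipschitz function can bridge the jump. This creates a new jump at $-2\alpha$, where we insert a gap of length $1/4$, and so on. Each jump is a bounded multiple of the gap available for it. The encoder opens all the gaps, and the decoder closes them.

Our second illustration is infinite-dimensional. Consider the incompressible Navier–Stokes equations on the two-dimensional torus, with positive viscosity and a time-independent, mean-zero force in $L^2$. Let $H$ be the space of mean-zero, divergence-free $L^2$ velocity fields, and let $K\subseteq H$ be the global attractor.

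The attractor is compact, invariant, and bounded in the Sobolev space $H^2$. Solutions on it depend Lipschitz continuously in $H$ on their initial values, uniformly for $t\in[0,1]$ (Robinson, 2001). The $H^2$ bound and the equation bound $\partial_tu$ in $H$, so the semiflow on $K$ is Lipschitz in our sense. For large Grashof number $\mathrm{Gr}$, Constantin, Foias and Temam (1988) proved that

$$\dim K\lesssim\mathrm{Gr}^{2/3}(1+\log\mathrm{Gr})^{1/3}.$$

The dimension is finite for every force. Theorem 1(b) therefore gives the following.

**Corollary 2.** Let $\ell=\lfloor\dim K\rfloor+2$. There are a Lipschitz vector field $g$ on $\mathbb R^\ell$ and a Lipschitz map $G\colon\mathbb R^\ell\to H$ such that every Navier–Stokes solution on the attractor has the form $u(t)=G(z(t))$, $t\ge0$, for a bounded solution of $\dot z=g(z)$.

No inertial manifold or spectral gap condition is assumed.

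## 4 Theorem 1 cannot be improved

It is natural to ask whether fewer variables would do, whether the extra variable in continuous time is an artifact of the proof, and whether the maps in (c) can be more regular. The following theorem addresses these questions.

**Theorem 2.**

**(a)** Every latent model has dimension $\ell\ge\dim K$.

**(b)** For each integer $\ell\ge2$ and each real $d>\ell-1$, there is a Lipschitz semiflow on a compact subset $K$ of a Hilbert space, with $\dim K=d$, that has no latent model of dimension $\ell$.

**(c)** Let $T$ be a translation with dense orbits of a smoothly embedded torus $K=\mathbb R^k/\mathbb Z^k$. In any latent model of dimension $k$, no encoder is continuous on a nonempty open subset of $K$, and the decoder is not $C^1$.

*Proof of (a).* Lipschitz maps do not increase box dimension, and $\dim\Lambda\le\ell$. ∎

For (b) we use orbits that move very slowly but mix quickly among many states. Latent orbits must move fast to reproduce the mixing, and fast orbits use up one dimension.

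*Proof of (b).* **Step 1 (the example).** Let $\sigma$ be the shift on $\{0,1\}^{\mathbb Z}$. Choose $\theta\in(0,1/2)$ with $1+\log4/\log(1/\theta)\le d$. For $n\ge1$, put $v=v_n=2^{-n/d}$. Using orthonormal vectors $\mathbf e[\,\cdot\,]$ indexed by finite binary words, define

$$b(\omega)=\sum_{i\ge0}\theta^i\,\mathbf e[\omega_{1-i}\cdots\omega_{n+i}].$$

Then $\|b(\omega)-b(\omega')\|\asymp\theta^i$, where $i$ is the first index at which the words differ. The shift changes this index by at most one. Call $\omega_1\cdots\omega_n$ the **window** of $\omega$. Sequences with different windows have orthogonal images under $b$.

For $\tau\in[0,1]$, put

$$X_n(\tau,\omega)=v\Big(\cos2\pi\tau,\ \sin2\pi\tau,\ (1-2\tau)_+b(\omega)+(2\tau-1)_+b(\sigma\omega),\ \min\{\tau,1-\tau\}\,b(\omega)\Big).$$

Extend this to all real $\tau$ by $X_n(\tau+1,\omega)=X_n(\tau,\sigma\omega)$, and let $K_n$ be the image. The first two coordinates recover $\tau$ modulo $1$. For fixed $\tau$, the others recover $b(\omega)$ with a uniform Lipschitz bound after division by $v$. So for $\tau\in[0,2]$ and $|\tau-\tau'|\le1/2$,

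$$\|X_n(\tau,\omega)-X_n(\tau',\omega')\|\asymp v\big(|\tau-\tau'|+\|b(\omega)-b(\omega')\|\big),$$

uniformly in $n$. Translation in $\tau$ therefore defines a flow on $K_n$ with Lipschitz bounds independent of $n$.

Place the $K_n$ in mutually orthogonal subspaces, and let $K=\{0\}\cup\bigcup_nK_n$, with $0$ fixed. Since all points of $K_n$ have norm $\asymp v_n$, the set $K$ is compact and the flow on it is Lipschitz. For $r\le v_n$ we have $N(K_n,r)\lesssim2^n(v_n/r)^d=r^{-d}$. Only $O(\log(1/r))$ indices have $v_n\ge r$, and the other $K_n$ lie within $O(r)$ of $0$. Thus $\dim K\le d$. The $2^n$ windows give $N(K,v_n)\ge v_n^{-d}$, so $\dim K=d$.

**Step 2 (tubes).** Suppose there is a latent model of dimension $\ell$, and take $n$ large. Let $\Lambda_n$ be the compact set of $z\in\Lambda$ such that $G(z)=X_n(0,\omega)$ for some $\omega$. The window of $z$ is that of $\omega$. Put $U(z)=\max\{v,|g(z)|\}$.

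Fix a small constant $c\in(0,1/4)$ depending only on the model. The **tube** of $z\in\Lambda_n$ is the $cv$-neighborhood of the arc $\{\Psi^\tau z:0\le\tau\le c\}$. Since $g$ is Lipschitz, the arc has diameter $\asymp|g(z)|$, and $|\Psi^1z-z|\lesssim U(z)$. So the tube lies within $O(U(z))$ of $z$ and has volume $\gtrsim U(z)v^{\ell-1}$.

Arcs from points with different windows decode to arcs at distance at least $v/2$. Since $G$ is Lipschitz and $c$ is small, their tubes are disjoint.

**Step 3 (choosing a speed).** The map $z\mapsto\omega$ is a continuous surjection intertwining $\Psi^1|_{\Lambda_n}$ with $\sigma$. Lift the fair coin measure to $\Lambda_n$, average its iterates, and take a weak limit. This gives a $\Psi^1$-invariant probability $\mathbb P$ under which the digits of $\omega$ are independent and uniform.

Fix $\eta$ with $0<\eta<d-\ell+1$ and an integer $I\ge2/\eta$. Put $u_i=(1+\max_\Lambda|g|)\,v^{\eta i}$. Then $\mathbb P(U>u_0)=0$ and $\mathbb P(U>u_I)=1$. Define $\alpha_I=1$ and $\alpha_i=\alpha_{i+1}^3/(12n)$. There is an $i<I$ with

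$$\mathbb P(U>u_i)<\alpha_i,\qquad\mathbb P(U>u_{i+1})\ge\alpha_{i+1}.$$

Write $u=u_i$ and $\alpha=\alpha_{i+1}$. Note that $1/\alpha$ is bounded by a fixed polynomial in $n$.

Let $z_j=\Psi^jz$. Consider the events $\{U(z_j)>uv^\eta\}$ at the first $\lceil2/\alpha\rceil$ nonnegative multiples $j$ of $n$. By Cauchy–Schwarz, two of them have an intersection of probability at least $\alpha^2/2$. By invariance, we may take their times to be $0$ and $t$, where $n\le t\le2n/\alpha$. Since $(t+1)\alpha_i\le\alpha^2/4$, the event

$$U(z_0)>uv^\eta,\qquad U(z_t)>uv^\eta,\qquad U(z_j)\le u\ \text{ for }0\le j\le t\tag{9}$$

has probability at least $\alpha^2/4$.

**Step 4 (counting windows).** Cover $\Lambda$ by $O(u^{-\ell})$ cubes of side $u$. If (9) holds and $z_0$ lies in a given cube, the tubes of $z_0$ and $z_t$ lie in a fixed ball of radius $O(tu)$. Each has volume $\gtrsim uv^{\ell-1+\eta}$. By disjointness, each of $z_0$ and $z_t$ has $\lesssim t^\ell u^{\ell-1}v^{-(\ell-1+\eta)}$ possible windows.

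Since $t\ge n$, each pair of windows has probability $4^{-n}=v^{2d}$. Summing over the cubes gives

$$\alpha^2\lesssim t^{2\ell}\,u^{\ell-2}\,v^{2(d-\ell+1-\eta)}.$$

The right side is exponentially small in $n$, since $u$ is bounded, $\ell\ge2$, and $t$ is polynomially bounded. The left side is at least an inverse polynomial. This is a contradiction. ∎

For (c), we show that the dynamics would spread one continuous local encoder over the whole torus.

*Proof of (c).* A **lift** at $z\in\Lambda$ is a continuous map $\varphi$ from an open ball around $0\in\mathbb R^k$ into $\Lambda$, with $\varphi(0)=z$ and $G(\varphi(u))=G(z)+u$ in the torus. Let $R(z)\in[0,\infty]$ be the supremum of the radii of lifts at $z$, with $R(z)=0$ if there is none. We show that $W=\{R>0\}$ is empty.

A lift is locally injective, so it is an open map into $\mathbb R^k$ by invariance of domain. Hence $W$ is open and $G\colon W\to K$ is a local homeomorphism. In particular, continuous maps into $W$ from a connected set agree everywhere if they agree at one point and have the same composition with $G$. Recentering lifts gives

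$$R(z)-|u|\le R(\varphi(u))\le R(z)+|u|$$

for small $u$. So $R$ is continuous on $W$, and $\{R=\infty\}$ is open.

Let $r>0$ be small and $R(z)>r$. Since $G$ is Lipschitz, $\varphi$ maps the sphere $|u|=r$ to points at distance $\gtrsim r$ from $z$. The open image of the ball $|u|<r$ therefore contains a ball of radius $\gtrsim r$ around $z$. It follows that the closure of $\{R\ge2r\}$ lies in $W$, so this set is compact.

Suppose $W\ne\varnothing$. Then $R$ attains its maximum $R_*$ on a nonempty compact set $W_*\subseteq W$. We have $R_*<\infty$, since otherwise $W_*$ would be both open and compact in $\mathbb R^k$. If $\varphi$ is a lift at $z$, then $g\circ\varphi$ is a lift at $g(z)$. So $g(W_*)\subseteq W_*$, and density of the orbits gives $G(W_*)=K$.

As $G$ is a local homeomorphism on $W$, Baire's theorem shows that $W_*$ has an interior point $z$. Let $\varphi$ be a lift at $z$. The lifts of radius $R_*$ at the points $\varphi(u)$, for small $u$, can be recentered at $z$. They then agree at $0$, and hence on their convex overlaps. Together they form a lift at $z$ of radius greater than $R_*$, a contradiction.

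Thus $W=\varnothing$. An encoder that is continuous on an open set would give a lift, so there is none.

Finally, suppose $G$ is $C^1$. Composing with a smooth retraction, we may regard it as a $C^1$ map from a neighborhood of $\Lambda$ to $K$. By Sard's theorem it has a regular value $x$. Over a small closed ball $B$ around $x$, the compact set $\Lambda$ lies in the images of finitely many local inverses $\varphi_i\colon B\to\mathbb R^k$. The closed sets $\varphi_i^{-1}(\Lambda)$ cover $B$, so one of them has interior. This again gives a lift, which is impossible. ∎

## 5 Discussion

Theorems 1 and 2 determine how many latent variables are needed to reproduce a dynamical system with Lipschitz equations and a Lipschitz decoder. In discrete time the threshold is the box dimension. In continuous time it is one more in the worst case. The factor of two in embedding theorems disappears once the encoder may be discontinuous.

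The closest earlier work is that of Kvalheim and Sontag (2024, 2025). In discrete time, Theorem 1(c) gives all-time models on every compact manifold, without their covering hypothesis, and keeps the latent orbits bounded. Where their all-time theorems apply, they give things that ours do not: a smooth encoder and decoder, independent of the dynamics, and a connected open set of good initial conditions. Theorem 2(c) shows that a smooth decoder and an open good set are each incompatible with a compact latent model of the intrinsic dimension, already on tori.

Other ways of reaching the intrinsic dimension give up a single continuous latent system. Floryan and Graham (2022) switch between the charts of an atlas. Barański, Gutman and Śpiewak (2020) show, under conditions on periodic points, that typical delay coordinates are injective on a set of full measure once their number exceeds the dimension of the measure. The resulting decoder and latent map need not be continuous. The static case $T=\mathrm{id}$ of Theorem 1(a) is known; see Balka and Keleti (2024) for more general results on Lipschitz images.

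Reducing the dynamics on an attractor to a well-posed ordinary differential equation is an old problem. Linear projections have Hölder inverses (Hunt and Kaloshin, 1999) and lead to equations without a guarantee of uniqueness (Eden et al., 1994, Ch. 10). Uniqueness can be recovered under additional hypotheses involving the Assouad dimension (Pinto de Moura et al., 2011). However, Eden, Kalantarov and Zelik (2013) constructed parabolic equations whose attractors lie in no finite-dimensional Lipschitz manifold. Theorem 1(b) avoids this obstruction by allowing several latent states to represent one physical state. It does not decide whether the Navier–Stokes attractor admits a one-to-one Lipschitz reduction.

Our results are existence theorems, and they do not show that training finds these models. The Lipschitz constants may be large. The latent sets have gaps at all scales, and we do not claim that they attract nearby orbits. For this reason, approximating $g$ gives only the finite-horizon guarantee of Corollary 1.

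Several questions remain. For smooth flows on closed $k$-manifolds, we obtain $k$ variables for the time-one map and $k+2$ for a differential equation, and we do not know whether $k$ suffice for the latter when $k\ge3$. It would also be useful to know how many variables are needed if $\Lambda$ must be attracting, or if the system has control inputs that are unknown when the state is encoded.

## A Appendix: Review of results used in the proofs

**Kirszbraun's theorem.** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

**Lusin's and Tietze's theorems.** Let $\mu$ be a finite Borel measure on a compact metric space. A Borel map from that space into $\mathbb R^\ell$ is continuous on compact sets whose complements have arbitrarily small measure. A continuous map into $\mathbb R^\ell$ from a closed subset of a metric space extends continuously to the whole space.

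**Invariance of domain.** A continuous, locally injective map from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is open.

**Sard's theorem.** The critical values of a smooth real-valued function have measure zero. The same holds for a $C^1$ map between manifolds of equal dimension.

**Quantitative Sard theorem** (Yomdin, 1983; Yomdin and Comte, 2004). For each $k\ge1$ there is $C_k$ with the following property. If $h$ is a real-valued function on the closed unit ball of $\mathbb R^k$ with $\|h\|_{C^{k+1}}\le1$, and $0<\gamma\le1$, then $h(\{|\nabla h|\le\gamma\})$ has Lebesgue measure at most $C_k\gamma^{1/k}$.
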